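# Positive Adjoint Variables and Complete Forms of the Pontryagin Maximum Principle for a Class of Cooperative Control Problems with Infinite Time Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** For infinite-horizon problems with cooperative dynamics and increasing utility, Aseev and Kryazhimskiy supplemented the Pontryagin maximum principle with positivity of the adjoint variable and a stationarity condition for the Hamiltonian. We ask whether these relations determine the adjoint variable. We work in their smooth, linear-convex setting, without a dominating discount.

If the state coordinates are uniformly coupled along an optimal trajectory, and move in a common direction on a set of positive measure, the answer is yes. The adjoint variable is then the Cauchy-type integral plus one further term, which need not vanish. On an open set from which all optimal trajectories have these properties, the value function is semiconvex and the adjoint variables give its directional derivatives. Without coupling, uniqueness and semiconvexity can fail.

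For an optimal trajectory confined to a compact set, an irreducible locally Lipschitz Jacobian, and any positive discount, we prove a transversality condition of divergence type. It selects exactly one multiplier, normal or abnormal. Finally, in discounted growth problems with a concave Hamiltonian and bounded depreciation, the maximum principle with positivity and stationarity is sufficient for optimality.

**Key words.** infinite horizon, Pontryagin maximum principle, transversality conditions, cooperative systems, value function

**AMS subject classifications.** 49K15, 34C12, 91B62

## 1. Introduction

Let $G\subset\mathbb R^n$ be open and convex, let $U\subset\mathbb R^m$ be nonempty, convex, and compact, and let $\rho\ge0$. For an initial state $\xi\in G$, problem (P) reads

$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U,\qquad x(0)=\xi; \tag{1.1}$$

$$\text{maximize } J(x,u)=\int_0^\infty e^{-\rho t}g(x(t),u(t))\,dt. \tag{1.2}$$

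The functions $f,g$ and their derivatives $f_x,g_x$ are continuous on $G\times U$. Controls are measurable, and every trajectory starting in $G$ is supposed to exist and stay in $G$ for all $t\ge0$. The optimal value is denoted by $V(\xi)$. Inequalities between vectors or matrices are entrywise, and $\mathbf 1=(1,\dots,1)$.

The following assumptions are in force throughout. They are those of Aseev and Kryazhimskiy [4, section 4], imposed here for all initial states.

(A1) $\langle x,f(x,u)\rangle\le C(1+\|x\|^2)$ on $G\times U$ for some $C$.

(A2) $f$ is affine in $u$.

(A3) $g$ is concave in $u$.

(A4) As $T\to\infty$, the quantities $e^{-\rho T}\max_{u\in U}|g(x(T),u)|$ and $\int_T^\infty e^{-\rho t}|g(x(t),u(t))|\,dt$ tend to zero, uniformly over admissible pairs starting in any given compact subset of $G$.

(A5) $g_x>0$ and $\partial f^i/\partial x^j\ge0$ for $i\ne j$ on $G\times U$.

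Given an admissible pair $(u_*,x_*)$, put

$$g_*(t)=g(x_*(t),u_*(t)),\quad A(t)=f_x(x_*(t),u_*(t)),\quad a(t)=e^{-\rho t}g_x(x_*(t),u_*(t)).$$

Let $K(t,s)$ be the Cauchy matrix of $\dot y=A(t)y$. By (A5), $K(t,s)\ge0$ for $t\ge s$. Define

$$\mathcal H(x,t,u,\psi,\psi^0)=\langle f(x,u),\psi\rangle+\psi^0e^{-\rho t}g(x,u),\qquad H=\max_{u\in U}\mathcal H.$$

A nonzero pair $(\psi,\psi^0)$ with $\psi^0\ge0$ is a *multiplier* if it satisfies the adjoint equation, the maximum condition, and the stationarity condition:

$$\dot\psi(t)=-A(t)^*\psi(t)-\psi^0a(t); \tag{1.3}$$

$$\mathcal H(x_*(t),t,u_*(t),\psi(t),\psi^0)=H(x_*(t),t,\psi(t),\psi^0)\quad\text{for a.a. }t\ge0; \tag{1.4}$$

$$H(x_*(t),t,\psi(t),\psi^0)=\psi^0\rho\int_t^\infty e^{-\rho s}g_*(s)\,ds\quad\text{for all }t\ge0. \tag{1.5}$$

Relations (1.3) and (1.4) are Halkin's necessary conditions [15], and (1.5) is a form of Michel's condition [19]. A multiplier is *normal* if $\psi^0>0$ and *nonnegative* if $\psi(t)\ge0$ for all $t$. From (1.4) and (1.5) we get, for a.a. $t$,

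$$\langle\psi(t),\dot x_*(t)\rangle=\psi^0h(t),\qquad h(t):=\rho\int_t^\infty e^{-\rho s}g_*(s)\,ds-e^{-\rho t}g_*(t). \tag{1.6}$$

**THEOREM 1** (see [4]). *Every optimal pair has a nonnegative multiplier.*

Indeed, Lemma 2 and the proof of Corollary 2 in [4] give a multiplier as a locally uniform limit of solutions of adjoint equations along admissible pairs, with $\psi_k^0>0$, $\psi_k(T_k)=0$, and $T_k\to\infty$. By (A5) these solutions are nonnegative on $[0,T_k]$.

For problems with a dominating discount, [4] gives a different description of the adjoint variable. There $\psi^0=1$ and $\psi=\bar\psi$, where

$$\bar\psi(t)=\int_t^\infty K(s,t)^*a(s)\,ds. \tag{1.7}$$

This Cauchy-type formula is complete in the sense that it singles out one solution of (1.3). Theorem 1 looks much weaker: in place of $n$ boundary conditions it offers one scalar relation and a system of inequalities. How far is it from being complete, and does it describe the same adjoint variable as (1.7)?

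We show that in a coupled system the inequalities do the work of $n-1$ equations. Our results are as follows.

1. Suppose that the off-diagonal entries of $A(t)$ are bounded away from zero, or that $A(t)$ is bounded and uniformly irreducible. Suppose also that, on a set of positive measure, $\dot x_*$ is nonzero and has no two coordinates of opposite signs. Then an optimal pair has only one nonnegative multiplier up to scaling, and it is normal (Theorem 2). It can differ from (1.7), even when that integral converges absolutely (Example 1).

2. If all optimal pairs starting in an open set are of this kind, then $V$ is semiconvex there, and the adjoint variables give its directional derivatives (Theorem 3). No concavity in $x$, interiority of controls, or lower bound on $\rho$ is needed beyond (A4).

3. Let $\rho>0$, let $f_x$ be irreducible and locally Lipschitz in $x$, and let the optimal trajectory stay in a compact subset of $G$. Then the condition
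$$\psi(t)>0\ \text{ for all }t\ge0,\qquad\int_0^\infty\frac{dt}{e^{\rho t}\|\psi(t)\|}=\infty \tag{1.8}$$
selects exactly one solution $(\psi,\psi^0)$ of (1.3) up to scaling, and this solution is a multiplier (Theorem 4). It equals $(\bar\psi,1)$ whenever (1.7) converges.

4. Let $\rho>0$, $f\ge0$, and $f(\xi,u_0)>0$ for some $u_0$. Let the diagonal of $f_x$ be bounded below, and let $H$ be concave in $x$ for $\psi>0$. Then the existence of a normal nonnegative multiplier is equivalent to optimality, and it implies both standard transversality conditions (Theorem 5 and Corollary 3).

Here $V$ is called *semiconvex* on an open set if, for each compact convex subset, there is a nondecreasing $\sigma$ with $\sigma(0+)=0$ such that

$$V((1-\theta)\xi'+\theta\xi'')\le(1-\theta)V(\xi')+\theta V(\xi'')+\theta(1-\theta)\,r\,\sigma(r),\quad r=\|\xi'-\xi''\|, \tag{1.9}$$

for all $\xi',\xi''$ in that subset and all $\theta\in[0,1]$.

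Formula (1.7) has been extended considerably [3], [5], [6], [17], [18]. The most general of these results make assumptions on the payoff that $u_*$ yields from neighboring initial states, such as an integrable bound on its increments [6] or convergence of its gradients [18, Corollary 4.7]. Without such assumptions, [18] gives a set of candidates for $\psi(0)$ and an example in which (1.7) fails. Theorem 4 needs no assumption on the long-run behavior of neighboring trajectories, and it covers the abnormal case. Nor does it need the Lyapunov regularity used in [21] and [4, Corollary 6].

For monotone problems the inequality $\psi\ge\bar\psi$ is known (cf. [3] and [17, section 4.3]). Differentiability of $V$ is classical for concave problems with interior solutions [7]. In nonconcave problems, Lipschitz continuity of $V$ is derived in [10], [13] from hypotheses that express heavy discounting. For transversality conditions obtained from scaling or concavity, see [9], [16].

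Several of our ideas are borrowed. Lemma 3 is Perron–Frobenius theory in the spirit of Birkhoff and Kotin [8]. Variation of the time scale is Michel's device [19]. Lemma 5 is modeled on the sensitivity estimates of Gauvin and Tolle [14] for nonlinear programs. The integral in (1.8) has the form of Cass's efficiency criterion [12] and of Montrucchio's test for asset price bubbles [20].

Below, $c$ and $C$ denote positive constants that may change from line to line.

## 2. Uniqueness and the Cauchy formula: Counterexamples

The first example shows that the two descriptions of $\psi$ given in [4] can disagree.

*Example 1.* Let $G=(2,\infty)$ and $\rho=9$, and let $U$ be the closed unit disk in $\mathbb R^2$. Put

$$v_1=u^1\cos\ln x+u^2\sin\ln x,\qquad v_2=u^1\sin\ln x-u^2\cos\ln x,$$

$$f(x,u)=x(6+2v_1+v_2)+\frac1x,\qquad g(x,u)=x(2-v_1-v_2)-\frac1x.$$

For fixed $x$, the point $(v_1,v_2)$ ranges over the unit disk. Since $x\,\partial_xv_1=-v_2$ and $x\,\partial_xv_2=v_1$,

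$$f_x=6+3v_1-v_2-x^{-2}>2,\qquad g_x=2(1-v_1)+x^{-2}>0.$$

Also $3.5x<f<8.5x$ and $0<g<4x$. Hence (A1)–(A5) hold, as do the hypotheses of Theorem 2 and Corollaries 3 and 4 of [4].

The identity $f+g=9x-x(1-v_1)$ gives, for every admissible pair,

$$J(x,u)=\xi-\int_0^\infty e^{-9t}x(1-v_1)\,dt. \tag{2.1}$$

So $V(\xi)=\xi$, and the only optimal control is generated by the feedback $u=e(x):=(\cos\ln x,\sin\ln x)$. Along the optimal pair we have $(v_1,v_2)=(1,0)$, $\dot x_*=8x_*+1/x_*$, $A=9-x_*^{-2}$, and $a=e^{-9t}x_*^{-2}$.

With $p=e^{9t}\psi$, condition (1.4) says that $(1,0)$ maximizes $(2p-\psi^0)v_1+(p-\psi^0)v_2$ on the disk. This forces $p=\psi^0$. Thus the only multiplier, up to scaling, is $\psi=e^{-9t}$, $\psi^0=1$.

On the other hand, set

$$\vartheta(t)=\exp\Big(-\int_t^\infty x_*^{-2}\,ds\Big)=\Big(1+\frac1{8x_*(t)^2}\Big)^{-1/2}.$$

Then $K(s,t)=e^{9(s-t)}\vartheta(t)/\vartheta(s)$, and (1.7) converges to $\bar\psi=e^{-9t}(1-\vartheta)$. Therefore $\bar\psi$ violates the maximum condition. The missing term $e^{-9t}\vartheta$ solves the homogeneous adjoint equation and makes up more than 98 percent of $\psi$.

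The second example shows the role of coupling.

*Example 2.* Keep $f,g,U,\rho$ from Example 1, and let $0\le\kappa<1/2$. On $G=(2,\infty)^2$ consider

$$\dot x^1=f(x^1,u)+\kappa(x^2-x^1),\qquad\dot x^2=f(x^2,u)+\kappa(x^1-x^2),$$

with utility $g(x^1,u)+g(x^2,u)$. Again (A1)–(A5) hold, and $\dot x^i\ge3x^i$. Put

$$S=x^1+x^2,\qquad\delta=\frac{|x^1-x^2|}{S},\qquad\ell=\frac1S\sum_ix^i\big(1-v_1(x^i,u)\big).$$

As in (2.1), $J=S(0)-\int_0^\infty e^{-9t}S\ell\,dt$. On the diagonal the optimal control is therefore unique, and $V=\xi^1+\xi^2$. We claim that, with $q=1/(1-2\kappa)$,

$$V(\xi)\le(\xi^1+\xi^2)\big(1-c\,\delta(0)^q\big)\quad\text{if }0<\delta(0)\le\tfrac14. \tag{2.2}$$

Take any control. The diagonal is invariant, so $\delta$ stays positive. When $\delta\le1/2$, we have $x^i\ge S/4$, and hence

$$\|u-e(x^i)\|^2\le2\big(1-v_1(x^i,u)\big)\le8\ell.$$

The angle between $e(x^1)$ and $e(x^2)$ lies in $[\delta,\ln3]$. Consequently $\delta\le C\sqrt\ell$, and $\|u-e(x)\|\le C\sqrt\ell$ for all $x$ between $x^1$ and $x^2$. The formulas for $f$ and $f_x$ then give

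$$\dot S/S=8+O(\sqrt\ell+e^{-6t}),\qquad\dot\delta/\delta=1-2\kappa+O(\sqrt\ell+e^{-6t}).$$

Choose a $C^1$ function $\zeta:(0,1)\to[0,1]$ equal to $\delta^q$ for $\delta\le1/4$ and to $0$ for $\delta\ge1/2$. Put $W=e^{-9t}S\zeta(\delta)$. Then

$$\dot W\ge-Ce^{-6t}W-Ce^{-9t}S\ell.$$

For $\delta\le1/4$ this follows from $-9+8+q(1-2\kappa)=0$ and $\delta^q\sqrt\ell\le C\ell$. For $1/4\le\delta\le1/2$ it follows from $\ell\ge c$. For $\delta\ge1/2$ it is trivial. Since $W(t)\to0$, integration yields $W(0)\le C\int_0^\infty e^{-9t}S\ell\,dt$, which proves (2.2).

If $\kappa=0$, then $q=1$. So $V$ is neither differentiable nor semiconvex at the diagonal. Moreover, for an initial state on the diagonal,

$$\psi=e^{-9t}(1+k\vartheta,\,1-k\vartheta),\qquad\psi^0=1,$$

is a positive multiplier for every $k\in[-1,1]$. Indeed, the terms containing $k$ solve the homogeneous equation and cancel in $\mathcal H$.

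If $\kappa>0$, Corollary 1 below shows that $V$ is semiconvex. But (2.2) forces $\sigma(r)\ge c\,r^{2\kappa/(1-2\kappa)}$ for small $r$ on compact neighborhoods of diagonal points. Thus no power modulus works for the whole class, even with analytic data.

The last example shows that, under the hypotheses of Theorem 4, the integral condition in (1.8) cannot be replaced by $\psi(t)\to0$.

*Example 3.* Let $G=\mathbb R$, $U=[-1,1]$, $f=u\sin x$, $g=\arctan x$, $\rho=1/2$, and $\xi=0$. Every control gives $x_*\equiv0$ and is optimal. Choose $u_*$ so that $\Lambda(t)=\int_0^tu_*\,ds$ satisfies $\limsup\Lambda(t)/t=1$ and $\liminf\Lambda(t)/t=-1$. The solutions of (1.3) are

$$\psi(t)=e^{-\Lambda(t)}\Big(\psi(0)-\psi^0\int_0^te^{\Lambda(s)-s/2}\,ds\Big).$$

The integral tends to infinity, so $\psi$ is unbounded for every nonzero pair $(\psi,\psi^0)$. Condition (1.8) is met by the abnormal multiplier $(e^{-\Lambda},0)$.

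## 3. Basic constructions

Fix an admissible pair $(u_*,x_*)$. Let $B$ be the cone of solutions of

$$\dot b(t)=-A(t)^*b(t)$$

that are nonnegative on all of $[0,\infty)$.

**LEMMA 1.** *If $(\psi,1)$ solves (1.3) and $\psi\ge0$, then (1.7) converges absolutely, $\bar\psi>0$, and $\psi-\bar\psi\in B$.*

*Proof.* For $T\ge t$,

$$\psi(t)=\int_t^TK(s,t)^*a(s)\,ds+K(T,t)^*\psi(T).$$

The integrand is positive and the last term is nonnegative. Letting $T\to\infty$ gives the convergence and $0<\bar\psi\le\psi$. Both $\psi$ and $\bar\psi$ solve (1.3) with $\psi^0=1$. $\square$

**LEMMA 2.** *The cone $B$ is nonzero. Let $y$ solve $\dot y=A(t)y$ on $[\tau,\infty)$, and let $\langle b(\tau),y(\tau)\rangle>0$ for all nonzero $b\in B$. Then $y(T)>0$ for all large $T$.*

*Proof.* Let $T_j\to\infty$, and let $q_j$ be any coordinate unit vectors. The functions

$$b_j(t)=\frac{K(T_j,t)^*q_j}{\|K(T_j,0)^*q_j\|}$$

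solve the homogeneous equation, are nonnegative on $[0,T_j]$, and have $\|b_j(0)\|=1$. A subsequence converges locally uniformly to a nonzero $b\in B$.

If the second assertion failed, we could arrange that $\langle q_j,y(T_j)\rangle\le0$. The product $\langle b_j,y\rangle$ is constant on $[\tau,\infty)$, so $\langle b(\tau),y(\tau)\rangle\le0$, a contradiction. $\square$

We call the pair *coupled* if one of the following holds for some $\alpha>0$.

(C1) $A_{ij}(t)\ge\alpha$ for all $i\ne j$ and a.a. $t$.

(C2) $A$ is essentially bounded and, for a.a. $t$, the directed graph with arcs $\{(i,j):i\ne j,\ A_{ij}(t)\ge\alpha\}$ is strongly connected.

Condition (C1) is implied by condition (4.9) of [4], and it is void for $n=1$.

**LEMMA 3.** *For a coupled pair, $B=\{\beta b:\beta\ge0\}$ with $b(t)>0$ for all $t$. Under (C2), the functions $y(t)=K(t,0)\mathbf 1$ and $\chi(t)=\|y(t)\|$ also satisfy*

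$$y(t)\ge c\chi(t)\mathbf 1,\qquad\|K(t,s)\|\le C\,\frac{\chi(t)}{\chi(s)}\qquad(t\ge s\ge0). \tag{3.1}$$

*Proof.* Let $L$ bound $\|A\|$ on $[t,t+1]$. Under either condition, some strongly connected graph consists of arcs with $A_{ij}\ge\alpha$ on a set $E\subset[t,t+1]$ of measure at least $2^{-n^2}$. If $\Gamma$ is its adjacency matrix, then $A(s)\ge-LI+\alpha1_E(s)\Gamma$ on $[t,t+1]$. By comparison,

$$K(t+1,t)\ge e^{-L}\exp\big(\alpha2^{-n^2}\Gamma\big)>0. \tag{3.2}$$

Since $b(t)=K(t+1,t)^*b(t+1)$, every nonzero $b\in B$ is positive.

Assume (C1). For nonzero $b',b''\in B$, put $b=b'+b''$ and $r_i=b_i'/b_i\in[0,1]$. Then

$$\dot r_i=\sum_{j\ne i}A_{ji}\,\frac{b_j}{b_i}\,(r_i-r_j).$$

Let $\Delta=\max_ir_i-\min_ir_i$. At a.a. $t$ with $\Delta(t)>0$, choosing a maximizing index $i$ and a minimizing index $j$, we get

$$\dot\Delta\ge\Big(A_{ji}\frac{b_j}{b_i}+A_{ij}\frac{b_i}{b_j}\Big)\Delta\ge2\alpha\Delta.$$

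As $\Delta\le1$, it must vanish identically. Hence $b'$ and $b''$ are proportional.

Assume (C2). By (3.2), the entries of $K(t+1,t)$ lie in an interval $[c,C]$ independent of $t$. This gives the first inequality in (3.1), and also $b(t)\ge c\|b(t)\|\mathbf 1$ for $b\in B$. The second inequality follows from $K(t,s)y(s)=y(t)$ and $K(t,s)\ge0$.

Since $\langle b,y\rangle$ is constant, every coordinate of a nonzero $b\in B$ lies between two positive multiples of $1/\chi$. Given nonzero $b,b'\in B$, take the largest $\beta$ with $b'-\beta b\in B$. If this difference were nonzero, it would dominate a positive multiple of $b$, contrary to the choice of $\beta$. $\square$

We also need some basic properties of $V$.

**LEMMA 4.** (i) *An optimal pair exists for every $\xi\in G$. The function $V$ is continuous and nondecreasing.*

(ii) *Let $(u_k,x_k)$ be optimal for $\xi_k\to\xi\in G$. Along a subsequence, $x_k\to x_*$ locally uniformly, where $(u_*,x_*)$ is optimal for $\xi$. Moreover, $f,f_x,g,g_x$ evaluated on $(x_k,u_k)$ converge weak\* in every $L^\infty[0,T]$ to their values on $(x_*,u_*)$.*

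*Proof.* Any sequence of controls has a subsequence converging weak\* on every $[0,T]$ to a control. If the initial states converge too, then (A2) and Gronwall's lemma give locally uniform convergence of the trajectories. By (A3), the integral of $e^{-\rho t}g$ over $[0,T]$ is upper semicontinuous under these convergences. By (A4), so is $J$. This gives existence of optimal pairs and upper semicontinuity of $V$. For a fixed control, $J$ is continuous in $\xi$, so $V$ is also lower semicontinuous.

The difference of two trajectories with the same control solves a linear system with nonnegative off-diagonal coefficients. Hence ordered initial states give ordered trajectories, and $V$ is nondecreasing by (A5).

In (ii), the limit pair is optimal by the above, and the assertion for $f$ and $f_x$ follows from (A2). The assertion for $g$ follows from the continuity of $V$ and the identity

$$\int_0^te^{-\rho s}g(x_k,u_k)\,ds=V(\xi_k)-e^{-\rho t}V(x_k(t)).$$

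For a continuous $y$ and small $\varepsilon>0$, upper semicontinuity now gives

$$\limsup_k\int_0^Te^{-\rho s}[g(x_k+\varepsilon y,u_k)-g(x_k,u_k)]\,ds\le\int_0^Te^{-\rho s}[g(x_*+\varepsilon y,u_*)-g_*]\,ds.$$

Divide by $\varepsilon$ and let $\varepsilon\to0$; the Taylor remainders are uniform in $k$. Applying the result to $y$ and to $-y$ proves the assertion for $g_x$. $\square$

## 4. Uniqueness of the adjoint variable and the value function

We call an admissible pair *nondegenerate* if the only $z\in B-B$ with $\langle z(t),\dot x_*(t)\rangle=0$ for a.a. $t$ is $z=0$.

By Lemma 3, a coupled pair is nondegenerate whenever there is a set of positive measure on which $\dot x_*\ne0$ and either $\dot x_*\ge0$ or $\dot x_*\le0$. In particular, a coupled pair with a nondecreasing, nonconstant trajectory is nondegenerate.

**THEOREM 2.** *A nondegenerate optimal pair has exactly one nonnegative multiplier up to a positive factor. This multiplier is normal. With $\psi^0=1$, the function $\psi$ is the only nonnegative solution of (1.3) that satisfies (1.6). If the pair is also coupled and $b$ is as in Lemma 3, then*

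$$\psi=\bar\psi+\beta b,\qquad\beta=\frac{h(t)-\langle\bar\psi(t),\dot x_*(t)\rangle}{\langle b(t),\dot x_*(t)\rangle}\ge0, \tag{4.1}$$

*for a.a. $t$ at which the denominator is nonzero.*

*Proof.* Theorem 1 provides a nonnegative multiplier. If it were abnormal, $\psi$ would be a nonzero element of $B$ orthogonal to $\dot x_*$ by (1.6), which is excluded. So we may take $\psi^0=1$.

By Lemma 1, two nonnegative solutions of (1.3) with $\psi^0=1$ differ by an element of $B-B$. If both satisfy (1.6), the difference is orthogonal to $\dot x_*$ and hence vanishes. Formula (4.1) follows from Lemmas 1 and 3 and from (1.6). $\square$

We now identify this adjoint variable with a derivative of $V$. Keeping the control fixed while perturbing the initial state would lead at best to $\bar\psi$, which Example 1 shows to be the wrong answer. Instead, we change the speed at which the control is applied. The change is chosen so that the perturbed trajectory eventually lies just above the original one.

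**LEMMA 5.** *Let optimal pairs $(u_k,x_k)$ for $\xi_k\to\xi$ converge as in Lemma 4 to a nondegenerate optimal pair $(u_*,x_*)$, with nonnegative multiplier $(\psi,1)$. Then for all $\xi_k'\to\xi$ with $\xi_k'\ne\xi_k$,*

$$\liminf_{k\to\infty}\frac{V(\xi_k')-V(\xi_k)-\langle\psi(0),\xi_k'-\xi_k\rangle}{\|\xi_k'-\xi_k\|}\ge0. \tag{4.2}$$

*Proof.* Put $\varepsilon_k=\|\xi_k'-\xi_k\|$. Pass to a subsequence that realizes the lower limit and along which $(\xi_k'-\xi_k)/\varepsilon_k\to d$. Fix $\eta>0$.

The space $B-B$ is finite-dimensional. By nondegeneracy, there is $\tau$ such that $z\mapsto\langle z,\dot x_*\rangle|_{[0,\tau]}$ is injective on it. Hence there is a bounded measurable $w$, vanishing after $\tau$, with

$$\int_0^\tau w\,\langle z,\dot x_*\rangle\,ds=\langle z(0),\eta\mathbf 1-d\rangle\quad\text{for all }z\in B-B.$$

Let $y$ solve $\dot y=Ay+w\dot x_*$, $y(0)=d$. Then

$$\langle z(t),y(t)\rangle=\eta\langle z(0),\mathbf 1\rangle\qquad(t\ge\tau,\ z\in B).$$

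By Lemma 2, $y(T)>0$ for large $T$. Write $\psi=\bar\psi+b$ with $b\in B$. For $T\ge\tau$ we have $\langle\bar\psi(T),y(T)\rangle=\int_T^\infty\langle a,y\rangle\,ds$, which tends to zero. We can therefore fix $T\ge\tau$ such that

$$y(T)>0,\qquad\langle\psi(T),y(T)\rangle\le\eta\big(1+\langle b(0),\mathbf 1\rangle\big). \tag{4.3}$$

For large $k$, define $\hat x_k$ on $[0,T]$ by

$$\frac{d\hat x_k}{ds}=(1+\varepsilon_kw(s))\,f(\hat x_k,u_k(s)),\qquad\hat x_k(0)=\xi_k'.$$

Put $W(s)=\int_0^sw$ and $t_k(s)=s+\varepsilon_kW(s)$. The map $t_k$ is increasing and bi-Lipschitz. In the time $t=t_k(s)$, the pair $(u_k,\hat x_k)$ is admissible.

Gronwall's lemma shows that $y_k=(\hat x_k-x_k)/\varepsilon_k$ is bounded. Thus, uniformly in $s\in[0,T]$,

$$y_k(s)=d+\int_0^s\big[f_x(x_k,u_k)y_k+wf(x_k,u_k)\big]\,ds'+o(1).$$

Lemma 4(ii) and a second use of Gronwall's lemma give $y_k\to y$ uniformly. In particular, $\hat x_k(T)\ge x_k(T)$ for large $k$. By dynamic programming and the monotonicity of $V$,

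$$V(\xi_k')\ge\int_0^Te^{-\rho t_k(s)}g(\hat x_k,u_k)(1+\varepsilon_kw)\,ds+e^{-\rho t_k(T)}V(x_k(T)).$$

Subtract the identity

$$V(\xi_k)=\int_0^Te^{-\rho s}g(x_k,u_k)\,ds+e^{-\rho T}V(x_k(T))$$

and divide by $\varepsilon_k$. By Lemma 4, the right-hand side tends to

$$\int_0^T\big[\langle a,y\rangle+e^{-\rho s}g_*\,(w-\rho W)\big]\,ds-\rho W(T)e^{-\rho T}V(x_*(T)).$$

By Fubini's theorem, this equals $\int_0^T[\langle a,y\rangle-wh]\,ds$. Relations (1.3) and (1.6) give

$$\frac d{ds}\langle\psi,y\rangle=-\langle a,y\rangle+wh.$$

The limit is therefore $\langle\psi(0),d\rangle-\langle\psi(T),y(T)\rangle$. Now use (4.3) and let $\eta\to0$. $\square$

**THEOREM 3.** (i) *Let all optimal pairs for $\xi$ be nondegenerate. Let $\Psi(\xi)$ be the set of vectors $\psi(0)$ given by their nonnegative multipliers $(\psi,1)$. Then $V$ is Lipschitz near $\xi$, and*

$$\lim_{\varepsilon\downarrow0}\frac{V(\xi+\varepsilon d)-V(\xi)}{\varepsilon}=\max_{p\in\Psi(\xi)}\langle p,d\rangle\quad\text{for all }d\in\mathbb R^n. \tag{4.4}$$

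*The function $V$ is differentiable at $\xi$ if and only if $\Psi(\xi)$ is a single point. In particular, it is differentiable there if the optimal control is unique.*

(ii) *If all optimal pairs starting in an open set $O\subset G$ are nondegenerate, then $V$ is semiconvex on $O$.*

*Proof.* (i) If $V$ were not Lipschitz near $\xi$, there would be $\xi_k,\xi_k'\to\xi$ with

$$\frac{V(\xi_k')-V(\xi_k)}{\|\xi_k'-\xi_k\|}\to-\infty.$$

This contradicts Lemmas 4 and 5.

Let $d\ne0$ and $\varepsilon_k\downarrow0$. Lemma 5 with $\xi_k=\xi$ and $\xi_k'=\xi+\varepsilon_kd$ bounds the lower limit of the quotient in (4.4) from below by $\langle p,d\rangle$, for every $p\in\Psi(\xi)$.

Next choose $\varepsilon_k$ realizing the upper limit, and apply Lemmas 4 and 5 with $\xi_k=\xi+\varepsilon_kd$ and $\xi_k'=\xi$. The upper limit is then at most $\langle p,d\rangle$ for some $p\in\Psi(\xi)$. This proves (4.4). The remaining assertions follow because a Lipschitz function on an open subset of $\mathbb R^n$ is differentiable exactly where its directional derivative is linear.

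(ii) On a compact convex subset of $O$, let $\sigma(r)$ be the least nonnegative number that serves in (1.9) for all distances not exceeding $r$. It is finite by (i).

Suppose $\sigma(0+)>0$. Then there are $\theta_k\in(0,1)$ and points $\xi_k',\xi_k''$ with a common limit in $O$ such that, with $\xi_k=(1-\theta_k)\xi_k'+\theta_k\xi_k''$,

$$(1-\theta_k)[V(\xi_k')-V(\xi_k)]+\theta_k[V(\xi_k'')-V(\xi_k)]\le-c\,\theta_k(1-\theta_k)\|\xi_k'-\xi_k''\|.$$

Choose optimal pairs for $\xi_k$ and pass to a subsequence as in Lemma 4. Apply (4.2) to both brackets. The linear terms cancel, so the left-hand side is at least $-o(1)\,\theta_k(1-\theta_k)\|\xi_k'-\xi_k''\|$. This is a contradiction. $\square$

**COROLLARY 1.** *Suppose that $f\ge0$, $f\ne0$, and $\partial f^i/\partial x^j\ge\alpha>0$ for $i\ne j$ at every point of $G\times U$. Then the nonnegative multiplier of each optimal pair is given, up to scaling, by (4.1). The function $V$ is semiconvex on $G$ and satisfies (4.4) everywhere.*

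Indeed, every admissible pair is then coupled and nondegenerate.

The points at which a semiconvex function is not differentiable form a countably $(n-1)$-rectifiable set [11, section 4.1]. Under Corollary 1, therefore, all optimal pairs for $\xi$ share the initial adjoint vector $\nabla V(\xi)$ unless $\xi$ lies in such a set.

## 5. Case of bounded trajectories

In this section no assumption is made on $\dot x_*$, and abnormal problems are allowed. We add the following hypothesis.

(A6) The matrix $f_x$ is locally Lipschitz in $x$, uniformly in $u$, and is irreducible at each point of $G\times U$. Irreducibility is void for $n=1$.

A pair is called *bounded* if its trajectory lies in a compact subset of $G$. Under (A6), a bounded pair satisfies (C2). Indeed, for $n\ge2$ the largest $\alpha$ for which the graph in (C2) is strongly connected is a positive continuous function of $(x,u)$.

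**THEOREM 4.** *Let (A6) hold, let $\rho>0$, and let $(u_*,x_*)$ be a bounded optimal pair. Up to a positive factor, exactly one solution $(\psi,\psi^0)$ of (1.3) with $\psi^0\ge0$ satisfies (1.8), and this solution is a multiplier. If*

$$\int_0^\infty e^{-\rho t}\|K(t,0)\|\,dt<\infty, \tag{5.1}$$

*it is $(\bar\psi,1)$. Otherwise it is $(b,0)$, with $b$ as in Lemma 3.*

*Proof.* Let $y$ and $\chi$ be as in Lemma 3. We write $\asymp$ for two-sided bounds with constants independent of $t$. We have $\chi(t)\asymp\|K(t,0)\|$. By (A5) and compactness,

$$\gamma(t):=\langle a(t),y(t)\rangle\asymp e^{-\rho t}\chi(t).$$

So (5.1), the convergence of $\int_0^\infty\gamma\,dt$, and the convergence of (1.7) are equivalent.

*Step 1: Selection.* Let $(\psi,\psi^0)$ solve (1.3) with $\psi>0$, and put $R=\langle\psi,y\rangle$. Then $\dot R=-\psi^0\gamma$, and $R\asymp\|\psi\|\chi$ by (3.1). Hence the integral in (1.8) diverges if and only if $\int_0^\infty\gamma/R\,dt=\infty$.

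If $\psi^0=0$, then $\psi$ is a multiple of $b$ and $R$ is constant. Thus (1.8) holds exactly when (5.1) fails.

If $\psi^0=1$, then (5.1) holds and $\psi=\bar\psi+\beta b$ by Lemmas 1 and 3. Here $\gamma/R=-\frac d{dt}\ln R$ and $R(t)\to\beta\langle b(0),\mathbf 1\rangle$. Thus (1.8) holds exactly when $\beta=0$.

This proves that (1.8) selects the stated solution.

*Step 2: The divergent case.* If (5.1) fails, Lemma 1 shows that the multiplier of Theorem 1 is abnormal. It is therefore a positive multiple of $(b,0)$.

*Step 3: A subgradient inequality.* Assume (5.1). We prove that

$$V(\xi+d)\ge V(\xi)+\langle\bar\psi(0),d\rangle-o(\|d\|)\quad\text{as }d\to0. \tag{5.2}$$

Choose $r>0$ so that the closed $r$-neighborhood $Q$ of the trajectory lies in $G$. Let $L$ bound $\|f_x\|$, $\|g_x\|$, $|V|$, and the Lipschitz constant of $f_x$ for $x\in Q$. With $S(t)=\int_0^t\chi\,ds$, we have $\chi(t)\le\sqrt n+LS(t)$.

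Let $x$ be the trajectory from $\xi+d$ under $u_*$. Put $\varepsilon=\|d\|$ and $z=x-x_*$. As long as $\|z\|\le r$,

$$z(t)=K(t,0)d+\int_0^tK(t,s)N(s)\,ds,\qquad\|N(s)\|\le L\|z(s)\|^2.$$

By (3.1), the function $\nu=\|z\|/\chi$ then satisfies

$$\nu(t)\le C_1\varepsilon+C_2\int_0^t\chi\nu^2\,ds,$$

with constants independent of $d$. Fix $\delta>0$ with $4C_1C_2\delta<1$ and $4C_1L\delta<r$. Define $T=T(\varepsilon)$ by

$$\varepsilon\,(T+S(T))=\delta.$$

Then $T\to\infty$ as $\varepsilon\to0$.

Let $\varepsilon$ be small, and suppose that $\nu\le2C_1\varepsilon$ and $\|z\|\le r$ on $[0,t]$ for some $t\le T$. Then

$$\nu(t)\le C_1\varepsilon(1+4C_1C_2\delta)<2C_1\varepsilon,\qquad\|z(t)\|\le2C_1(\varepsilon\sqrt n+L\delta)<r.$$

By continuity, both bounds hold on all of $[0,T]$. Dynamic programming now gives

$$V(\xi+d)-V(\xi)\ge\int_0^Te^{-\rho t}[g(x,u_*)-g_*]\,dt-2Le^{-\rho T}. \tag{5.3}$$

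After division by $\varepsilon$, the integrand is bounded by $Ce^{-\rho t}\chi(t)$, which is integrable by (5.1). For each fixed $t$, the integrand equals $\langle a(t),K(t,0)d\rangle+o(\varepsilon)$. By dominated convergence, the integral in (5.3) is $\langle\bar\psi(0),d\rangle+o(\varepsilon)$.

Finally, again by dominated convergence and because $\rho>0$,

$$\frac{e^{-\rho T}}{\varepsilon}=\frac1\delta\Big(Te^{-\rho T}+\int_0^Te^{-\rho(T-t)}\,e^{-\rho t}\chi(t)\,dt\Big)\to0.$$

This proves (5.2).

*Step 4: The convergent case.* We use the standard dynamic programming argument (cf. [2]). Every tail of $(u_*,x_*)$ is a bounded optimal pair satisfying (5.1). So (5.2) holds at $x_*(t)$, with $p(t)=e^{\rho t}\bar\psi(t)$ in place of $\bar\psi(0)$. Applying a constant control $u$ for a short time from $x_*(t)$, we obtain

$$\langle p(t),f(x_*(t),u)\rangle+g(x_*(t),u)\le\rho V(x_*(t))\quad\text{for all }u\in U. \tag{5.4}$$

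For a.a. $t$, both $x_*$ and $v=V\circ x_*$ are differentiable, with $\dot x_*=f(x_*,u_*)$ and $\dot v=\rho v-g_*$. The subgradient inequality, applied on both sides of such a $t$, gives $\dot v(t)=\langle p(t),\dot x_*(t)\rangle$. Hence (5.4) is an equality for $u=u_*(t)$. This proves (1.4), and (1.5) for a.a. $t$. Both sides of (1.5) are continuous, so it holds for all $t$. $\square$

Condition (1.8) implies $\liminf_{t\to\infty}t^{-2}e^{\rho t}\|\psi(t)\|=0$. By Example 3, the lower limit cannot be replaced by a limit. By Example 1, boundedness of the pair cannot be dropped from the theorem.

**COROLLARY 2.** *Let (A6) hold and let $\rho>0$. For a bounded optimal pair, $(\bar\psi,1)$ is a multiplier in each of the following cases:*

(i) *the pair is nondegenerate;*

(ii) *$f(x_*(t),u)>0$ for some $t\ge0$ and $u\in U$;*

(iii) *$\xi$ lies outside a fixed subset of $G$ of Lebesgue measure zero.*

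*Proof.* In cases (i) and (ii), $(b,0)$ is not a multiplier, by (1.6) and (1.5), respectively. Hence (5.1) holds.

For (iii), use $u_*$ from the initial state $\xi+\varepsilon\mathbf 1$. The resulting trajectory stays above $x_*$, so for every $T$,

$$\liminf_{\varepsilon\downarrow0}\frac{V(\xi+\varepsilon\mathbf 1)-V(\xi)}{\varepsilon}\ge\int_0^T\gamma(t)\,dt.$$

The function $V$ is continuous and is monotone on lines parallel to $\mathbf 1$. By the theorems of Lebesgue and Fubini, the left-hand side is finite for a.a. $\xi$. For these $\xi$, (5.1) holds. $\square$

## 6. Case of a concave Hamiltonian

The optimality criterion in [4, Corollary 5] requires every entry of $f_x$, including the diagonal ones, to be bounded below by a positive constant. It also requires $g\ge0$ and $\xi\ge0$. For $\rho>0$ we show that a lower bound of arbitrary sign on the diagonal can replace these requirements. The proof compares the candidate trajectory with a delayed copy of itself.

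**THEOREM 5.** *Let $\rho>0$, let $f(\xi,u_0)>0$ for some $u_0\in U$, and let each trajectory from $\xi$ be bounded below. Let $(u_*,x_*)$ be an admissible pair such that $\dot x_*(t)\ge0$ for a.a. large $t$, and such that $A_{ii}(t)\ge-\lambda$ for some $\lambda\ge0$, all $i$, and a.a. $t$. Suppose that it has a nonnegative multiplier $(\psi,1)$ for which $H(\cdot,t,\psi(t),1)$ is concave on $G$ for every $t$. Then the pair is optimal, and*

$$\lim_{t\to\infty}\psi(t)=0,\qquad\lim_{t\to\infty}\langle\psi(t),x_*(t)\rangle=0. \tag{6.1}$$

*Proof.* For a.a. $s$, the concave function $H(\cdot,s,\psi(s),1)$ majorizes $\mathcal H(\cdot,s,u_*(s),\psi(s),1)$ and touches it at $x_*(s)$. Hence $-\dot\psi(s)$ is its supergradient there. This yields Arrow's inequality [1]: for all $(x,u)\in G\times U$,

$$\langle\dot\psi(s),x_*(s)-x\rangle+\langle\psi(s),\dot x_*(s)-f(x,u)\rangle\ge e^{-\rho s}\big(g(x,u)-g_*(s)\big). \tag{6.2}$$

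Fix $t>0$. Substitute $(x,u)=(x_*(s-t),u_*(s-t))$ and integrate over $s\in[t,T]$:

$$\langle\psi(t),x_*(t)-\xi\rangle\le\langle\psi(T),x_*(T)-x_*(T-t)\rangle+\int_t^Te^{-\rho s}[g_*(s)-g_*(s-t)]\,ds.$$

By (1.3) and (A5), $\dot\psi\le\lambda\psi$. Thus

$$\psi(T)\le e^{\lambda(T-s)}\psi(s)\quad\text{for }s\le T. \tag{6.3}$$

For large $T$, (6.3), the inequality $\dot x_*\ge0$, and (1.6) give

$$\langle\psi(T),x_*(T)-x_*(T-t)\rangle\le e^{\lambda t}\int_{T-t}^Th(s)\,ds.$$

The right-hand side tends to zero as $T\to\infty$, by (A4). Therefore

$$\langle\psi(t),x_*(t)-\xi\rangle\le\int_t^\infty e^{-\rho s}g_*(s)\,ds-e^{-\rho t}J(x_*,u_*), \tag{6.4}$$

and this bound tends to zero as $t\to\infty$.

Next substitute $(x,u)=(\xi,u_0)$ into (6.2):

$$\frac d{ds}\langle\psi,x_*-\xi\rangle\ge\langle\psi,f(\xi,u_0)\rangle+e^{-\rho s}\big(g(\xi,u_0)-g_*\big).$$

Together with (6.4) and $f(\xi,u_0)>0$, this shows that $\int_0^\infty\|\psi\|\,ds<\infty$. By (6.3), $\psi(t)\to0$. Since $x_*$ is bounded below, (6.4) now gives the second relation in (6.1).

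Finally, for any admissible pair $(u,x)$ from $\xi$, integration of (6.2) gives

$$\int_0^Te^{-\rho s}[g(x,u)-g_*]\,ds\le\langle\psi(T),x_*(T)-x(T)\rangle.$$

By (6.1) and the lower bound on $x$, the upper limit of the right-hand side is at most zero. Hence $J(x,u)\le J(x_*,u_*)$. $\square$

**COROLLARY 3.** *Let $\rho>0$, and let $f(\xi,u_0)>0$ for some $u_0\in U$. Along each admissible pair from $\xi$, let $f\ge0$ and let the diagonal of $f_x$ be bounded below. Let $H(\cdot,t,\psi,1)$ be concave on $G$ for all $t\ge0$ and $\psi>0$. Then an admissible pair from $\xi$ is optimal if and only if it has a normal nonnegative multiplier. Every such multiplier satisfies (6.1).*

*Proof.* A nonnegative multiplier cannot be abnormal, since (1.5) would give $\langle\psi(0),f(\xi,u_0)\rangle\le0$ with $\psi(0)\ne0$. So necessity follows from Theorem 1. A normal nonnegative multiplier is positive by Lemma 1, and Theorem 5 gives the rest. $\square$
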